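# Lower bounds for a continuous bilevel knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carvalho, Lodi and Marcotte solve the continuous bilevel knapsack problem with interdiction constraints in $O(n^2)$ time, and obtain the same bound when the leader has an arbitrary linear objective. This note limits the room for improvement. Suppose that Hopcroft's point–line incidence problem on $O(\log N)$-bit inputs needs randomized time $N^{4/3-o(1)}$. Then the problem with an arbitrary objective needs time $n^{16/15-o(1)}$, and evaluating all the subproblems of the original algorithm needs time $n^{4/3-o(1)}$. If Hopcroft's problem stays that hard for integer abscissas below $\sqrt N$, then the original problem needs time $n^{18/17-o(1)}$. Unconditionally, it needs algebraic computation trees of height $\Omega(n\log n)$.

**Keywords:** Bilevel programming, Continuous knapsack problem, Lower bounds, Hopcroft's problem.

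## 1 Model

Knapsack interdiction with binary variables is $\Sigma_2^p$-complete [2], whereas its continuous relaxation is polynomially solvable [3]. We ask whether the relaxation can be solved in nearly linear time. For positive data, it reads

$$
(CBK)\qquad \min_{x\in[0,1]^n,\;y}\ p\cdot y\quad\text{s.t.}\quad v\cdot x\le C_u,\qquad y\in\arg\max\{p\cdot y:\ w\cdot y\le C_l,\ 0\le y\le \mathbf 1-x\}.
$$

We write $CB$ for the generalization in [3, Section 3], where the leader minimizes $c^x\cdot x+c^y\cdot y$.

Carvalho, Lodi and Marcotte [3] solve both problems in $O(n^2)$ time. For $CBK$, they sort the items by nonincreasing $p_i/w_i$ and compute, for each candidate critical item $c$ and $\lambda=p_c/w_c$,

$$
val(c)=\lambda C_l+\min\Big\{\sum_{i<c}(p_i-\lambda w_i)(1-x_i):\ \sum_{i<c}v_ix_i\le C_u,\ 0\le x\le \mathbf 1\Big\}. \tag{1}
$$

See also the Lagrangian derivation in [11]. They conjectured that no improvement is possible, but Fischer and Woeginger [7] later stated an $O(n\log n)$ bound for $CBK$. We know of no earlier superlinear lower bound for either problem.

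*Hopcroft's problem* asks whether one of $N$ distinct points $(\xi_j,\eta_j)$ lies on one of $N$ distinct lines $\eta=a_i\xi+b_i$. It can be solved in $O(N^{4/3})$ time [4]. This is conjectured to be optimal, and is known to be so for partitioning algorithms [6].

Call a rational number *short* if its numerator and denominator have $O(\log N)$ bits. Our points have short integer coordinates, and our lines have short coefficients. We use two hypotheses about bounded-error randomized algorithms on the word RAM.

- **(H)** Hopcroft's problem cannot be solved in time $O(N^{4/3-\varepsilon})$ for any $\varepsilon>0$.
- **(H$_\theta$)** The same holds under the restriction $0\le\xi_j<N^\theta$.

The second assumption is the stronger one. It fails for $\theta<1/3$, since one can evaluate every line at every abscissa. Erdős's configuration with $\Omega(N^{4/3})$ incidences corresponds to $\theta=1/2$.

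| Task | Lower bound | Assumption | Theorem |
|---|---|---|---|
| $CBK$ | $\Omega(n\log n)$ | algebraic computation trees | 1 |
| all values $val(c)$ | $n^{4/3-o(1)}$ | (H) | 2 |
| $CBK$ | $n^{18/17-o(1)}$ | (H$_{1/2}$) | 3 |
| $CBK$ | $n^{10/9-o(1)}$ | (H$_{1/3}$) | 3 |
| $CB$ | $n^{16/15-o(1)}$ | (H) | 4 |

Table 1: Results. We do not claim that the exponents are tight.

By Theorem 1, the bound stated in [7] cannot be lowered in the algebraic model. By Theorem 3, an $O(n\log n)$ algorithm for $CBK$ would solve Hopcroft's problem with abscissas below $\sqrt N$ in time $\tilde O(N^{13/10})$, so it is incompatible with (H$_{1/2}$). We have not examined the proof in [7], do not use it, and do not decide which of the two statements fails.

Throughout, $\tilde O$ hides polylogarithmic factors. "Solvable in time $\tilde O(n^\alpha)$" refers to computing the optimal value for at most $n$ items with $O(\log n)$-bit integer data. The reductions remain valid in any model that extends the word RAM.

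## 2 Encoding plane geometry by items

We first show that a tail of additional items can impose a prescribed cost on the capacity freed by the leader.

**Lemma 1** *Let $(p_i,w_i,v_i)$, $1\le i\le M$, be positive with $p_i\ge\Lambda w_i+v_i$, where $\Lambda>0$. Put $C_u=\frac12\sum v_i$, $C_l=\sum w_i$ and $\mathcal X=\{x\in[0,1]^M: v\cdot x\le C_u\}$. Let $\Psi$ be continuous and piecewise linear on $[0,C_l]$, with slopes in $[-\Lambda,\Lambda]$. Appending one item per piece gives an instance of $CB$ with optimal value*

$$
\sum_{i\le M} p_i-\Psi(0)+\min_{x\in\mathcal X}\big(\Psi(w\cdot x)-p\cdot x\big). \tag{2}
$$

*If $\Psi$ is concave with positive slopes, one obtains an instance of $CBK$.*

**Proof.** Set $c^x=0$, and set $c_i^y=p_i$ for the $M$ *main* items. For a piece of length $\ell$ and slope $\sigma$, append a *tail* item with weight $\ell$, leader's cost $\sigma\ell$ and interdiction cost $2\Lambda\ell$.

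In the concave case with positive slopes, let the follower's profits be $c^y$. Otherwise, give the follower positive profits whose ratios to the weights are strictly decreasing integers. In both cases the follower packs all that remains of the main items. It then packs the tail, in order, into the residual capacity $w\cdot x$. Hence (2) is the optimum over solutions that leave the tail intact.

Suppose that tail items of total weight $\Delta$ are interdicted, at a budget of $2\Lambda\Delta$. Compared with the packing of the intact tail, each tail item loses at most its interdicted weight. The gains in packed weight do not exceed the losses, because the knapsack was full. Thus the leader saves at most $2\Lambda\Delta$.

Since $C_u<\sum_{i\le M}v_i$, the same budget can instead raise $x$ to some $x'\in\mathcal X$. This saves at least $(p-\Lambda w)\cdot(x'-x)\ge v\cdot(x'-x)=2\Lambda\Delta$. □

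Consider now the following *segment problem* in the $(\lambda,\mu)$-plane. We are given a function $F=\sum_{i=1}^M|h_i|$, where each $h_i$ is affine with a nonzero coefficient of $\mu$. We are also given numbers $t_j,\tau_j$ and segments

$$
\sigma_j(s)=(\lambda_j+\kappa_js,\ \mu_j+s),\qquad |s|\le\delta,\quad 1\le j\le n.
$$

The $\lambda_j$ are distinct positive integers, $0\le\delta\le1$, and $H\ge1$ is an integer with $|\mu_j-\mu_k|+2\delta\le H$ for all $j,k$. Either all $\kappa_j$ vanish (the *vertical* case), or $0<\kappa_j\le1/(8nH)$ for all $j$ (the *slanted* case). The task is to compute $\max_jR_j$, where

$$
R_j=\min_{|s|\le\delta}\big(F(\sigma_j(s))-t_j-\tau_js\big).
$$

**Lemma 2** *In time $\tilde O(M+n)$ one can construct an instance of $CB$ with $O(M+n)$ items whose optimal value is a known constant minus $\frac12\max_jR_j$. In the vertical case it is an instance of $CBK$.*

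*If $M,n\le N^{O(1)}$ and the data are short with a common short denominator, then an instance with short integer data determines $\max_jR_j$ to any prescribed accuracy $N^{-O(1)}$.*

**Proof.** *Step 1: confining the minimum to a segment.* Let $B\ge1$ be an integer Lipschitz constant of $F$ for the $\ell_1$-norm, and let $A=2B+2\max_j|\tau_j|$. Put $\gamma=0$ in the vertical case and $\gamma=B$ in the slanted case. With $s_j=\mu-\mu_j$ and $u_j=\lambda-\lambda_j-\kappa_js_j$, define

$$
\Gamma_j=(A+\beta_j)\max\{|s_j+\delta|,2H|u_j|\}+(A-\beta_j)\max\{|s_j-\delta|,2H|u_j|\}+\gamma|u_j|,
$$

where $|\beta_j|<A$ is fixed below. Let $G=F+\sum_j\Gamma_j$. Since $2\max\{|a|,|b|\}=|a+b|+|a-b|$, the function $G$ is a sum of at most $M+5n$ absolute values of affine functions. Each has a nonzero coefficient of $\mu$.

For $j\ne k$, on $\sigma_k$ we have $|s_j\pm\delta|\le H$ and $|u_j|\ge3/4$, and $u_j$ has the sign of $\lambda_k-\lambda_j$. Therefore, in a neighborhood of $\sigma_k$,

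$$
\sum_{j\ne k}\Gamma_j=(4AH+\gamma)\sum_{j\ne k}\operatorname{sgn}(\lambda_k-\lambda_j)\,u_j=E_k\lambda+E'_k\mu+\text{const}.
$$

These affine functions do not depend on the $\beta_j$, and prefix sums give all of them. Moreover $|E'_k|\le A/2+B/8\le A$. Set $\beta_k=-(\tau_k+E_k')/2$, so that $|\beta_k|\le 3A/4$.

Near $\sigma_k$, the function $G-E_k\lambda$ equals $F+\Gamma_k+E'_ks_k$ plus a known constant. In the coordinates $(u_k,s_k)$, the function $F$ is $B$-Lipschitz in $u_k$ and $2B$-Lipschitz in $s_k$. In the slanted case, replacing $u_k$ by $0$ therefore does not increase $F+\Gamma_k+E'_ks_k$.

On the line $u_k=0$, the function $\Gamma_k+E'_ks_k$ equals $2A\delta-\tau_ks_k$ for $|s_k|\le\delta$. Outside this interval it grows at rate at least $A\ge2B$. Local minima of convex functions are global, so

$$
\min_\mu G(\lambda_k,\mu)=R_k+C_k\ \ \text{(vertical)},\qquad \min_{\lambda,\mu}\,(G-E_k\lambda)=R_k+C_k\ \ \text{(slanted)}. \tag{3}
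$$

Here $C_k$ is known, and the minimum is attained on $\sigma_k$.

*Step 2: the main items.* Let $\Lambda=1+\max_j\lambda_j$. Write each term of $G$ as $|a-b\lambda-v\mu|$ with $v>0$. The substitution $\mu=\mu'-K'+K\lambda$ turns it into $|p-w\lambda-v\mu'|$, with $w=b+Kv$ and $p=a+K'v$.

Choose an integer $K$ making every $w$ positive. Then choose an integer $K'$ such that $p\ge\Lambda w+v$ for every term and $\mu'\ge0$ on every segment. We drop the prime on $\mu$ and take these triples as the main items of Lemma 1.

Let $\bar p=\frac12\sum p_i$ and $\bar w=\frac12\sum w_i$. Since $t^+=(t+|t|)/2$,

$$
\mu C_u+\sum_i(p_i-\lambda w_i-\mu v_i)^+=\bar p-\lambda\bar w+\tfrac12G(\lambda,\mu).
$$

Linear programming duality now gives

$$
\max_{x\in\mathcal X}\,(p-\lambda w)\cdot x=\bar p-\lambda\bar w+\tfrac12\min_{\mu\ge0}G(\lambda,\mu), \tag{4}
$$

$$
V(S):=\max\{p\cdot x: x\in\mathcal X,\ w\cdot x=S\}=\bar p+\tfrac12\inf_{\lambda\in\mathbb R,\ \mu\ge0}\big(G+2(S-\bar w)\lambda\big). \tag{5}
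$$

*Step 3: the tail.* In the vertical case, (3) shows that (4) equals $R_k/2+C'_k$ at $\lambda=\lambda_k$, with $C_k'$ known. For $\Psi(S)=\min_k(C'_k+\lambda_kS)$, the minimum in (2) is $-\frac12\max_kR_k$. This $\Psi$ is concave with positive slopes.

In the slanted case, put $S_k=\bar w-E_k/2$. By (3) and (5), $S_k$ is feasible and $V(S_k)=R_k/2+C'_k$, with $C'_k$ known. A dual optimum has $0<\lambda<\Lambda$, whence $V(S)\le V(S_k)+\Lambda|S-S_k|$ for all $S$. For $\Psi(S)=\min_k(C'_k+\Lambda|S-S_k|)$, the minimum in (2) is again $-\frac12\max_kR_k$.

In both cases $\Psi$ has $O(n)$ pieces, with integer slopes, and is computed in $O(n\log n)$ time.

For the last assertion, note that $p,w,v$ are short and have a common short denominator. Scale them, together with both axes of the graph of $\Psi$, by a large even multiple of that denominator. Then round the breakpoints of $\Psi$ to integers, keeping the slopes. This changes (2) by $O(n\Lambda)$, independently of the scale. A scale of size $N^{O(1)}$ thus gives the required accuracy. □

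**Theorem 1** *An algebraic computation tree that compares the optimal value of $CBK$ with a given threshold has height $\Omega(n\log n)$.*

**Proof.** Deciding membership in a subset of $\mathbb R^n$ with $\mathcal N$ connected components requires height $\Omega(\log\mathcal N-n)$ [1]. It therefore suffices to recognize the $n!$ permutations of $(1,\dots,n)$.

Given $z\in\mathbb R^n$, check in linear time that $z\in[1,n]^n$, $\sum z_i=\sum i$ and $\sum z_i^2=\sum i^2$. Then test whether

$$
\sum_i|z_i-j|\le\sum_i|i-j|\qquad(1\le j\le n). \tag{6}
$$

This is a vertical segment problem with $F=\sum_i|z_i-\mu|$, centers $(j,j)$ and $\delta=0$. In Lemma 2, only the $n$ profits $z_i+K'$ need depend on $z$, since $\bar p$ is fixed. So the instance is built with $O(n)$ operations.

Permutations pass all tests. Conversely, $\varphi(t)=\sum_j|t-j|$ is, on $[1,n]$, the linear interpolant of a monic quadratic at the integers. The initial checks give $\sum\varphi(z_i)\ge\sum\varphi(i)$, with equality only for integral $z$. Summing (6) gives the reverse inequality. Hence $z$ is integral and (6) holds with equality. Equality also holds for $j=0$ and $j=n+1$. Second differences in $j$ show that each of $1,\dots,n$ occurs exactly once in $z$. □

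**Theorem 2** *If all the values (1) can be computed in time $\tilde O(n^\alpha)$, with $\alpha\ge1$, then Hopcroft's problem can be solved in time $\tilde O(N^\alpha)$.*

**Proof.** In the vertical construction, take $\delta=t_j=\tau_j=0$. Replace $\Psi$ by a concave function whose pieces have equal lengths and whose slopes are the $\lambda_j$. Scaling makes all data integral.

Let $c$ be the tail item with ratio $\lambda_k$. In (1), a unit of budget saves at least $1$ on a main item and at most $1/2$ on a tail item. The main items therefore absorb the whole budget. By (3), (4) and prefix sums, the values (1) yield all the numbers $R_k=F(\lambda_k,\mu_k)$.

Given an instance of Hopcroft's problem, shear and translate it so that the abscissas are distinct positive integers. Check vertical lines directly. Write the others as $\ell_i=0$ with integer coefficients, and evaluate $\sum_i|\ell_i+t|$ at all points for $t=-1,0,1$. For an integer $\ell$, the quantity $|\ell+1|+|\ell-1|-2|\ell|$ is $2$ if $\ell=0$ and $0$ otherwise. The three evaluations thus count the lines through each point. □

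**Example 1** *Apply the preceding construction to $n$ copies of $|1-\mu|$, with centers $(j,0)$ for odd $j$ and $(j,2)$ for even $j$. The instance has $6n$ items. By complementary slackness, the first $n$ items are fully interdicted in the subproblems with odd $j$, and untouched in those with even $j$. Hence reoptimizing from one critical item to the next, an idea raised in [3], can require $\Omega(n^2)$ coordinate changes.*

This example is akin to the known planar sections of three-dimensional zonotopes with quadratically many vertices; see [9].

## 3 A superlinear lower bound

Theorem 2 does not bound the time needed for the optimal value, which reveals only the largest $R_j$. To detect one incidence, we must subtract the contributions of all other lines at every point. Computing those contributions is, in general, as hard as the problem we started from.

We therefore reduce the instance modulo an integer $P$ and embed each line in a family with a smaller period $q$. The total contribution of these families can be computed by Fourier transforms. What remains is a slope at each point, which the minimization over a segment tests for equality.

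Consider $n\le N$ points and $m\le N$ lines. Let $P\le N^{O(1)}$ be a product of three primes, each at least $5$ and dividing no denominator of any $a_i$ or $b_i$. Let $q$ divide $P$, and let $1\le U\le P^2$.

Write $i\sim j$ if $\eta_j\equiv a_i\xi_j+b_i\pmod P$. A *tag* of point $j$ is an integer point $(X_j,Y_j)\in[0,U)\times[0,P)$ congruent to $(\xi_j,\eta_j)$ modulo $P$.

**Lemma 3** *There is a set of at least $P/2$ residues modulo $P$, called good and recognizable in time $\tilde O(1)$, with the following property. For good $a$, one can find in time $\tilde O(1)$ two linearly independent integer forms $h=dY-eX$ such that*

$$
e\equiv ad \pmod P,\qquad \gcd(d,P)=1,\qquad |d|\le200\sqrt U,\qquad |e|\le200P/\sqrt U .
$$

**Proof.** Give the lattice $\{(d,e)\in\mathbb Z^2:e\equiv ad \pmod P\}$ the norm $(d^2P^2+e^2U^2)^{1/2}$. Its determinant for this norm is $P^2U$. Call $a$ good if no nonzero lattice vector has norm below $P\sqrt U/32$.

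Up to sign, such a vector would have $1\le d<\sqrt U/32$ and $|e|<P/(32\sqrt U)$. For fixed $d$ and uniform $a$, the residue $ad$ is uniform among the multiples of $\gcd(d,P)$. So a suitable $e$ exists with probability at most $1/(16\sqrt U)+\gcd(d,P)/P$. As $P$ has at most eight divisors, $\sum_{d\le D}\gcd(d,P)\le8D$. The fraction of residues that are not good is thus at most $1/512+1/4$.

Gauss reduction finds a basis $u_1,u_2$ in which $u_1$ is a shortest vector and $\|u_1\|\|u_2\|\le\frac2{\sqrt3}P^2U$. For good $a$, both norms are at most $37P\sqrt U$.

The first coordinates of $u_1$ and $u_2$ are coprime, since $(1,a)$ is in the lattice. Hence each prime factor of $P$ divides the first coordinate of at most one of the vectors $u_1+tu_2$, $0\le t\le4$. At least two of these five vectors remain, and they give the forms. □

**Lemma 4** *Suppose that all slopes are good, the tags are distinct, and $X_j=\xi_j$ for all $j$. Let $M=m\sqrt U\,P/q$. With time $\tilde O(n+M+q^2)$ and one instance of $CBK$ with $O(n+M)$ items and short integer data, one can decide whether*

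$$
\text{some point } j \text{ has exactly one line } i\sim j, \text{ and lies on that line.} \tag{7}
$$

**Proof.** Let $Q$ be an integer exceeding $P$ and all the coefficients $|e|$. Use the coordinates $\lambda=QX+Y+1$, $\mu=Y$. The tags become points $z_j$ with distinct positive integer abscissas. Each of the $2m$ forms $h$ becomes an affine function with $\partial_\mu h=d+e/Q\ne0$.

If $h$ belongs to line $i$, then $h(z_j)$ is an integer of absolute value at most $400P\sqrt U$. Since $d$ is invertible modulo $P$,

$$
i\sim j\iff h(z_j)\equiv db_i\pmod P .
$$

*Step 1: the function $F$.* For such a form, let $K_h$ be the set of integers $k\equiv db_i\pmod q$ with $|k|\le500P\sqrt U$. Then $\sum_h|K_h|=O(M)$. Define

$$
\begin{aligned}
\omega(t)&=|t+\tfrac12|+|t+\tfrac14|+|t-\tfrac14|+|t-\tfrac12|,\\
\chi(t)&=-\tfrac12|t+\tfrac12|+|t+\tfrac14|-|t-\tfrac14|+\tfrac12|t-\tfrac12| .
\end{aligned}
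$$

We have $\chi(t)=t$ for $|t|\le\frac14$ and $\chi(t)=0$ for $|t|\ge\frac12$. Put

$$
F_0=\sum_h\sum_{k\in K_h}\omega(h-k),\qquad F=WF_0+\sum_h\sum_{k\in K_h}\nu_{h,k}\,\chi(h-k).
$$

Here $\nu_{h,k}=0$ unless $k\equiv db_i\pmod P$, and $W$ is an integer exceeding every $|\nu_{h,k}|$. After collecting terms, $F$ is a sum of $O(M)$ absolute values with positive coefficients, as the segment problem requires.

Let $\delta$ be the reciprocal of a short integer, so small that every form changes by at most $\frac14$ over $\ell_1$-distance $2\delta$. Within that distance of $z_j$, the function $F_0$ is affine and

$$
F=WF_0+\sum_{i\sim j}\ \sum_{h\text{ of line }i}\nu_{h,h(z_j)}\,\big(h-h(z_j)\big). \tag{8}
$$

*Step 2: the equality test.* Let $\sigma_j$ be the vertical segment centered at $z_j$. Choose a short integer

$$
Z\ge1+(m+1)\max_{i,j}\{|a_i\xi_j+b_i|,|\eta_j|\}.
$$

If $h,h'$ are the forms of line $i$, write $X=\gamma h+\gamma'h'$. Set the coefficients not already declared zero to

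$$
\nu_{h,k}=\frac{a_i\gamma k+b_i+Z}{\partial_\mu h},\qquad \nu_{h',k}=\frac{a_i\gamma'k}{\partial_\mu h'} .
$$

Because $X_j=\xi_j$, equation (8) yields

$$
F(\sigma_j(s))=WF_0(\sigma_j(s))+s\sum_{i\sim j}(a_i\xi_j+b_i+Z). \tag{9}
$$

Define $t_j,\tau_j$ by $t_j+\tau_js=WF_0(\sigma_j(s))+(\eta_j+Z)s$. Then

$$
R_j=-\delta\,\Big|\sum_{i\sim j}(a_i\xi_j+b_i+Z)-\eta_j-Z\Big| .
$$

The absolute value is at least $1$ unless exactly one line has $i\sim j$. In that case it is the short number $|a_i\xi_j+b_i-\eta_j|$. Thus $\max_jR_j=0$ if (7) holds, and $\max_jR_j\le-N^{-O(1)}$ otherwise.

Rounding the $\nu_{h,k}$ to a sufficiently large common short denominator preserves a gap of this order. Lemma 2 then decides (7).

*Step 3: computing $t_j$ and $\tau_j$.* It suffices to evaluate $F_0(z_j+\zeta)$ for all $j$ and for each $\zeta\in\{(0,0),(\delta,0),(0,\delta)\}$. Fix $\zeta$.

Let $\Pi$ be the $q$-periodic function with $\Pi(t)=t(q-t)/q$ on $[0,q]$. For $t$ between $k_0=\min K_h$ and $\max K_h$, summing an arithmetic progression gives

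$$
2\sum_{k\in K_h}(t-k)^+=\frac{(t-k_0)(t-k_0+q)}q+\Pi(t-k_0).
$$

Recall that $|t|=2t^+-t$. As a function of the tag $(X,Y)$, the value $F_0(z_j+\zeta)$ is therefore a quadratic polynomial plus $8m$ terms $\Pi(dY-eX+o)$, with known constants $o$. The polynomial is computed in $O(m)$ time.

For a term of line $i$, we have $dY-eX\equiv du\pmod q$, where $u=(Y-a_iX)\bmod q$. Let $\psi_a(u)$ be the sum of the terms $\Pi(du+o)$ over all lines with $a_i\equiv a\pmod q$. On $0\le u\le q$, each term consists of $O(\sqrt U)$ quadratic pieces. Sorting and sweeping the breakpoints tabulates all $\psi_a(u)$, for integers $0\le a,u<q$, in time $\tilde O(m\sqrt U+q^2)$.

It remains to evaluate $\sum_a\psi_a(Y-aX)$. We use the standard Fourier method for the finite Radon transform (cf. [8]). With $\epsilon$ a primitive $q$th root of unity, $q$ fast Fourier transforms give expansions $\psi_a(u)=\sum_f\hat\psi_a(f)\epsilon^{fu}$. Hence

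$$
\sum_a\psi_a(Y-aX)=\sum_{a,f}\hat\psi_a(f)\,\epsilon^{-faX+fY}.
$$

Accumulate the $q^2$ coefficients at the frequencies $(-fa,f)$ modulo $q$, and apply one two-dimensional transform. This takes time $\tilde O(q^2)$. The results have a known short denominator, so $O(\log N)$ bits of precision recover them exactly. □

We enforce (7) by two standard devices: isolation by sampling, in the spirit of [10], and hashing modulo random primes. For a parameter $1\le g\le\sqrt m$, a *trial* consists of the following steps.

1. Choose $\ell\in\{0,\dots,\lceil\log_2m\rceil\}$ uniformly, and keep each line independently with probability $2^{-\ell}$.
2. Choose independent uniform primes $P_1\in[T,2T]$ and $P_2,P_3\in[T',2T']$, where $T=(m/g^2)\log^3N$ and $T'=g\log^3N$. Put $P=P_1P_2P_3$ and $q=P_1P_2$.
3. Apply the shear $\eta\mapsto\eta+a_0\xi$, with $a_0$ uniform in $\{0,\dots,P-1\}$.
4. Discard each line whose denominators are not coprime to $P$ or whose slope is not good.

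Thus $m\le P=\tilde O(m)$, $q=\tilde O(m/g)$ and $P/q=\tilde O(g)$. The parameter $U\le P^2$ in the definition of good slopes may depend on $P$.

**Lemma 5** *Suppose that point $j$ lies on some line. With probability $\Omega(1/\log N)$, Step 1 keeps exactly one line through it. Given any such outcome, the following all hold with probability at least $\frac12-o(1)$:*

- *that line survives Step 4;*
- *it is the only surviving line with $i\sim j$;*
- *at most $2g^2$ surviving lines contain point $j$ modulo $P_1$.*

**Proof.** If $t$ lines pass through the point, the choice $\ell=\lceil\log_2t\rceil$ keeps exactly one with constant probability.

A nonzero short integer has $O(\log N)$ prime factors, while $[T,2T]$ contains $\Omega(T/\log N)$ primes, and likewise for $T'$. Such an integer is therefore divisible by $P_1$ with probability $o(g^2/m)$, by each of $P_2,P_3$ with probability $o(1/g)$, and by $P$ with probability $o(1/m)$.

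Apply these bounds to the denominators of the isolated line, and to the numerators of $\eta_j-a_i\xi_j-b_i$ for the other lines. These differences are unchanged by the shear. The union bound and Markov's inequality give a total failure probability of $o(1)$. Finally, the sheared slope is uniform modulo $P$, so it is good with probability at least $\frac12$. □

We also use a standard consequence of point–line duality and Chazelle's cuttings [5]; see [4, Section 2, recurrence (3)].

**Decomposition.** *For $1\le r\le\sqrt N$, Hopcroft's problem reduces in time $\tilde O(Nr)$ to $O(r^2)$ subproblems, each formed by at most $N/r$ of the points and at most $N/r^2$ of the lines.*

**Theorem 3** *Let $\frac13\le\theta<\frac23$ and $1\le\alpha<\frac{12-6\theta}{10-3\theta}$. If $CBK$ is solvable in time $\tilde O(n^\alpha)$, then Hopcroft's problem with $0\le\xi_j<N^\theta$ is solvable in randomized time $\tilde O(N^\beta)$, where*

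$$
\beta=\frac{4+2\alpha+\theta(2-\alpha)}{6-\alpha}<\frac43 .
$$

**Proof.** Put $\rho=(2+\theta-\alpha)/(6-\alpha)$ and

$$
U=N^\theta,\qquad r=N^\rho,\qquad n=N/r,\qquad m=N/r^2,\qquad g=r/\sqrt U .
$$

The range of $\alpha$ gives $\frac16+\frac\theta4<\rho\le\frac{1+\theta}5$. Consequently $1\le g\le\sqrt m$ and $U\le m^2$. Moreover $gm\sqrt U=n$ and $m^2/g^2=n^\alpha$.

Consider one subproblem of the decomposition. At each abscissa carrying more than $m$ points, evaluate all lines directly, and then remove these points. This takes time $\tilde O(n)$.

Run a trial, assign the tags $(\xi_j,\eta_j\bmod P)$, and keep one point per tag. A fixed point shares its abscissa with fewer than $m$ others. By the divisibility bound in Lemma 5, it shares its tag with probability $o(1)$.

Now apply Lemma 4. Since $M=\tilde O(n)$ and $q^2=\tilde O(n^\alpha)$, this takes time $\tilde O(n^\alpha)$. Condition (7) always certifies an incidence. If an incidence exists among the points not handled directly, then (7) holds with probability $\Omega(1/\log N)$ by Lemma 5. Polylogarithmically many repetitions, of the trials and of the algorithm for $CBK$, make the overall error small.

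The total time is $\tilde O(r^2n^\alpha)=\tilde O(N^{2+\theta-4\rho})$. The exponent equals $\beta$, and it is below $4/3$ because $\rho>\frac16+\frac\theta4$. □

## 4 Generalization

When the leader has an arbitrary linear objective, Lemma 2 allows slanted segments. The direction of a segment can then carry the abscissa $\xi_j$, which no longer has to fit in the tag.

**Lemma 6** *Lemma 4 holds without the assumption $X_j=\xi_j$, with $CB$ in place of $CBK$, provided that all $\xi_j$ are positive.*

**Proof.** Only Step 2 changes. Take $H=P+2$, $\varepsilon=1/(8nH\max_j\xi_j)$ and $\kappa_j=\varepsilon\xi_j$. The segment $\sigma_j$ lies within $\ell_1$-distance $2\delta$ of $z_j$, so (8) applies.

The forms $h,h'$ of line $i$ are independent. Hence there are short numbers $\nu,\nu'$ such that $\nu h+\nu'h'$ has linear part

$$
(a_i/\varepsilon)\lambda+(b_i+Z)\mu .
$$

Use $\nu$ and $\nu'$ for all the coefficients $\nu_{h,k}$ and $\nu_{h',k}$ not declared zero. The derivative of $\nu h+\nu'h'$ along $\sigma_j$ is $a_i\xi_j+b_i+Z$, so (9) holds again. Step 3 determines the whole affine function $F_0$ near $z_j$, and the rest of the proof is unchanged. □

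One difficulty remains: many points may now be congruent modulo $P$. We give distinct tags to the points of small congruence classes, and treat large classes directly.

**Theorem 4** *Let $1\le\alpha<16/15$. If $CB$ is solvable in time $\tilde O(n^\alpha)$, then Hopcroft's problem is solvable in randomized time $\tilde O(N^\beta)$, where*

$$
\beta=\frac{12+\alpha}{13-3\alpha}<\frac43 .
$$

*This holds even if $CB$ is restricted to instances with $c^x=0$ in which the follower's response is always unique.*

**Proof.** Translate the input so that all abscissas are positive. Put

$$
n=N^{7/(13-3\alpha)},\qquad m=n^{(1+3\alpha)/7},\qquad g=n^{(2-\alpha)/14},\qquad L=\big\lceil n^{(9-8\alpha)/7}\big\rceil .
$$

For large $N$ we have $1\le g\le\sqrt m$ and $L\le m$, and

$$
gm^{3/2}\sqrt L=O(n),\qquad m^2/g^2=n^\alpha,\qquad ng^2/L\le n^\alpha. \tag{10}
$$

Since $N=n^2/m$, the decomposition with $r=n/m$ gives subproblems with at most $n$ points and $m$ lines. On each, run a trial with $U=LP\le P^2$. Group the points by their residues modulo $P$. Call a class *light* if it has at most $L$ points, and *heavy* otherwise.

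*Light classes.* Number the points of each class by $t=0,1,\dots$, and assign the tags $\big((\xi_j\bmod P)+tP,\ \eta_j\bmod P\big)$. These are distinct. Apply Lemma 6 to all light points together. By (10), $M=\tilde O(n)$ and $q^2=\tilde O(n^\alpha)$, so this takes time $\tilde O(n^\alpha)$.

*Heavy classes.* For every surviving line, list its $P_1$ points modulo $P_1$, and sort the resulting pairs by point. This takes time $\tilde O(m^2/g^2)$.

For each of the at most $n/L$ heavy classes, look up the lines containing it modulo $P_1$. Skip the class if there are more than $2g^2$ of them. Otherwise, determine which of them contain it modulo $P$. If exactly one does, test that line against every point of the class. This takes time $\tilde O(ng^2/L+n)$, which is $\tilde O(n^\alpha)$ by (10).

Both procedures certify only true incidences. If an incident point satisfies the conclusions of Lemma 5, the procedure for its class detects an incidence. As before, polylogarithmically many repetitions suffice. The total time is

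$$
\tilde O(r^2n^\alpha)=\tilde O\big(n^{(12+\alpha)/7}\big)=\tilde O(N^\beta).
$$

Finally, the $CB$ instances of Lemma 1 have $c^x=0$, and the follower can be given distinct positive profit–weight ratios. The follower's response is then unique. □

Under (H), the generalized problem of [3] therefore needs time $n^{16/15-o(1)}$, in both its optimistic and pessimistic versions. A nearly linear algorithm for it would solve Hopcroft's problem on short inputs in randomized time $\tilde O(N^{13/10})$. We have not been able to derive a polynomially superlinear bound for $CBK$ itself from (H) alone.

## References

[1] M. Ben-Or. Lower bounds for algebraic computation trees. *Proceedings of STOC*: 80–86, 1983.

[2] A. Caprara, M. Carvalho, A. Lodi, G.J. Woeginger. A study on the computational complexity of the bilevel knapsack problem. *SIAM Journal on Optimization* **24**: 823–838, 2014.

[3] M. Carvalho, A. Lodi, P. Marcotte. A polynomial algorithm for a continuous bilevel knapsack problem. Report DS4DM-2017-006, 2017; *Operations Research Letters* **46**: 185–188, 2018.

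[4] T.M. Chan, D.W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. *Proceedings of SODA*: 190–210, 2022. arXiv:2111.03744.

[5] B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry* **9**: 145–158, 1993.

[6] J. Erickson. New lower bounds for Hopcroft's problem. *Discrete & Computational Geometry* **16**: 389–418, 1996.

[7] D. Fischer, G.J. Woeginger. A faster algorithm for the continuous bilevel knapsack problem. *Operations Research Letters* **48**: 784–786, 2020.

[8] F. Matúš, J. Flusser. Image representations via a finite Radon transform. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **15**: 996–1006, 1993.

[9] T. Rörig, N. Witte, G.M. Ziegler. Zonotopes with large 2D cuts. arXiv:0710.3116, 2007.

[10] L.G. Valiant, V.V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* **47**: 85–93, 1986.

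[11] N. Weninger. A simple $(2+\epsilon)$-approximation for knapsack interdiction. arXiv:2604.21877, 2026.
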